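# The dynamics of the frequency bias in neural networks of any depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Molina, Petrache, Sahli Costabal and Courdurier derived an equation for the Fourier transform of the training error of a 2-layer network in the Neural Tangent Kernel regime. For Fourier Features it is a damped heat equation. They analyzed it after suppressing the data density, and treated deeper networks only numerically. We prove the exact equation at every depth and solve it asymptotically, in operator norm, with the data density retained. With two layers and Gaussian or uniform frequencies, training for time $t$ acts as a projection onto polynomials of degree of order $\log t/\log\log t$. With additional ReLU layers, it damps the frequency $\xi$ at the point $x$ at an explicit rate of order $|\xi|^{-d-1}$. For bounded targets of bounded variation with jumps, one extra layer therefore improves the squared error from order $\log\log t/\log t$ to order $t^{-1/(d+1)}$. Finally, for deep networks and such targets, the Cauchy law gives the best exponent among stable frequency distributions.

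## 1 Introduction

A basic question about a neural network (NN) is how long it must be trained before it resolves a given detail of its target. We study how the answer depends on the depth, the initialization and the distribution of the data.

**Frequency Bias.** Gradient descent usually fits slow oscillations before fast ones [2, 3]. In the Neural Tangent Kernel (NTK) regime [6] the error obeys a linear equation, so this tendency can be quantified.

**Fourier Features.** A Fourier Features (FF) layer maps the input to sines and cosines whose frequencies are drawn from a law $\rho$ [4, 5]. Extending computations of Luo et al. [7], Molina et al. [1, Thm. 3.1] obtained the frequency dynamics of a 2-layer NN. For FF it is a damped heat equation with coefficient $\rho$ [1, Cor. 4.1]. A related diffusion model appears in [8], and later papers cover physics-informed losses [9] and periodic activations [10]. All these equations concern two layers, whereas FF layers are normally followed by ReLU layers.

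**Related Work.** Tancik et al. [5] observed that a frozen FF layer makes the deep NTK stationary. Power series for deep kernels are developed in [11, 12], and their eigenvalue decay on the uniform sphere is found in [13]. Basri et al. [14] proposed that the local learning rate is proportional to the data density, on the basis of a 2-layer analysis on the circle and of experiments.

The closest work to our deep results is by Velikanov and Yarotsky [15]. By a short-time Fourier transform and stationary phase argument, they derive a local damping factor for ReLU networks with smooth data densities. From it they obtain loss asymptotics for piecewise smooth and for Gaussian errors. The form of the answers in Theorems 4.3 and 5.1(ii) is theirs. We prove convergence in operator norm, and we treat rough densities, all bounded BV targets, and trained or heavy-tailed FF layers.

For smooth kernels, very fast eigenvalue decay and slow training are known [16, 17]. Polynomial regression is known to emerge for flat kernels [18] and in high dimension [19]. In Theorem 4.2 both the kernel and the dimension stay fixed.

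### Main contributions

- We extend the main theorem of [1] and its damped heat equation to every depth, with all layers trained (Theorem 3.1, Corollary 4.1).
- We determine the large-time solution operator, which is of a different nature for two layers and for more (Theorems 4.2 and 4.3).
- We deduce sharp error rates for discontinuous targets, an exponential gap in training time between two and three layers, and the best stable initialization (Theorem 5.1, Corollary 5.2).

## 2 Problem setup

Let $g:\mathbb R\to\mathbb R^{k}$ be locally absolutely continuous. We consider a first layer with activation $g$, followed by $\ell\ge0$ ReLU layers:
$$z^0(x)=\frac1{\sqrt{m_0}}\sum_{i=1}^{m_0}A_i\,g(w_i\cdot x),\qquad z^j=\sqrt{\frac2{m_j}}\,W^j\,\mathrm{ReLU}(z^{j-1}),\qquad f=z^\ell\in\mathbb R .$$
Here $z^{j-1}\in\mathbb R^{m_j}$, and the network has $\ell+2$ layers. Initially all parameters are independent, $w_i\sim\rho$, and the entries of $A_i$ and $W^j$ are centered Gaussians with variances $\sigma_a^2>0$ and $1$. Put $\gamma=\sigma_a^2$ if the $w_i$ are trained and $\gamma=0$ if they are frozen.

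The **FF model** is the case $g(y)=(\cos2\pi y,\sin 2\pi y)$ with $\rho$ even. We use the convention $\hat v(\xi)=\int e^{-2\pi ix\cdot\xi}v(x)\,dx$ and write $e_\xi(x)=e^{2\pi ix\cdot\xi}$.

### 2.1 Assumption: infinite width

As in [1], all results concern gradient flow in the NTK limit. Define
$$S(x,x')=\mathbb E[g(w\cdot x)\cdot g(w\cdot x')],\qquad \dot S(x,x')=\mathbb E[g'(w\cdot x)\cdot g'(w\cdot x')],$$
and set $q(x)=S(x,x)$, $q'=q(x')$ and $Z=S/\sqrt{qq'}$. We work on an open set $U\subset\mathbb R^d$ on which $q$ and $|x|^2\dot S(x,x)$ are locally bounded. If $\ell\ge1$ we require the same of $1/q$.

Let $F_j$ be the $j$-th iterate of the arc-cosine function [20]
$$F(c)=\tfrac1\pi\big(\sqrt{1-c^2}+c(\pi-\arccos c)\big),$$
with $F_0(c)=c$. When the widths tend to infinity one after another, the NTK is $K=K_\ell$, given by the standard recursion [6]
$$K_0=S+\gamma\,(x\cdot x')\dot S,\qquad K_j=\sigma_a^2\sqrt{qq'}\,F_j(Z)+F'(F_{j-1}(Z))\,K_{j-1}.\tag{1}$$
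The kernel $K_0$ is the one used in [1].

### 2.2 Evolution of the error

The data distribution $\mu$ is a probability measure with compact support in $U$, and $\|\cdot\|$ denotes the norm of $L^2(\mu)$ or the associated operator norm. Let $\tilde f$ be the target and $f_0$ the initial output. Under the square loss, the error $u=f-\tilde f$ satisfies
$$\partial_tu=-Tu,\qquad Tv(x)=\int K(x,x')v(x')\,d\mu(x'),\qquad u_0=f_0-\tilde f\in L^2(\mu).\tag{2}$$
The operator $T$ is self-adjoint and nonnegative on $L^2(\mu)$, and $u(t)=e^{-tT}u_0$. Equation (2) also defines $\partial_tu$ at every point of $U$.

## 3 The frequency bias equation at any depth

Set $B_0(c)=c$ and $B_j=\sigma_a^2F_j+(F'\circ F_{j-1})B_{j-1}$. Depth enters the equation only through the Taylor coefficients in
$$F_\ell'(c)=\sum_{n\ge1}a_nc^{n-1},\qquad B_\ell(c)=\sum_{n\ge0}b_nc^n .$$
For independent $w_1,\dots,w_n\sim\rho$ and a finite measure $v$ with compact support in $U$, put
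$$\mathcal I_n[\hat v]=\int_{\mathbb R^n}\hat v\Big(\sum_jy_jw_j\Big)\bigotimes_{j=1}^n\overline{\hat g(y_j)}\;dy=\int\bigotimes_{j=1}^n g(w_j\cdot x)\,dv(x),\tag{3}$$
with $\mathcal I_0[\hat v]=\hat v(0)$. When $\hat g$ is a finite measure, the second equality is Fubini's theorem. Otherwise it defines the first integral, as in Parseval's formula. Let $\mathcal I_n'$ be the same expression with $g'$ in the first factor. It acts on gradients componentwise.

**Theorem 3.1** (proved in Appendix A). *The coefficients $a_n,b_n$ are nonnegative, with $\sum a_n=1$ and $\sum b_n=1+\ell\sigma_a^2$. For $\varphi\in C_c^\infty(U)$, set $\varphi_n=q^{(1-n)/2}\varphi$ and $v_n=q^{(1-n)/2}u\mu$. Then $\langle\partial_t\hat u,\hat\varphi\rangle:=\int\partial_tu\,\bar\varphi\,dx$ is given by the absolutely convergent series*
$$\langle\partial_t\hat u,\hat\varphi\rangle=-\frac{\gamma}{4\pi^2}\sum_{n\ge1}a_n\,\mathbb E\big\langle\mathcal I_n'[\nabla\hat v_n],\mathcal I_n'[\nabla\hat\varphi_n]\big\rangle-\sum_{n\ge0}b_n\,\mathbb E\big\langle\mathcal I_n[\hat v_n],\mathcal I_n[\hat\varphi_n]\big\rangle.\tag{4}$$

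For $\ell=0$ only $a_1=b_1=1$ remain, and the substitution $\xi=yw$ turns (4) into [1, Thm. 3.1]. The terms with $n\geq2$ show that ReLU layers act on sums of first-layer frequencies.

## 4 Dynamics of the frequency bias for Fourier Features

For the FF model the series can be summed.

**Corollary 4.1** (proved in Appendix A). *For the FF model of any depth, with any even law $\rho$, we have in $\mathcal S'(\mathbb R^d)$*
$$\partial_t\hat u=\gamma\operatorname{div}\big(\mathsf A\,\nabla\widehat{u\mu}\big)-\mathsf B\,\widehat{u\mu},\qquad \mathsf A=\sum_{n\ge1}a_n\rho^{*n},\quad \mathsf B=\sum_{n\ge0}b_n\rho^{*n}.\tag{5}$$

For two layers $\mathsf A=\mathsf B=\rho$, which is [1, Cor. 4.1]. For three layers $\mathsf A=\frac12\rho+\frac1\pi\rho^{*2}+\frac1{6\pi}\rho^{*4}+\cdots$.

The analysis in [1] continues by replacing $\widehat{u\mu}$ with $\hat u$. We keep $\mu$, and assume for the rest of the paper:

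> $\mu=p\,dx$ on a bounded Lipschitz domain $\Omega$ with $\overline\Omega\subset U$, where $p$ is measurable and bounded between two positive constants.

### 4.1 Two layers

Let $P_n$ be the orthogonal projection in $L^2(\mu)$ onto the polynomials of total degree at most $n$.

**Theorem 4.2** (proved in Appendix B). *Consider the FF model with $\ell=0$. Let $\vartheta=1$ if $\rho=\mathcal N(0,\sigma_w^2I)$. Let $\vartheta=2$ if $\rho$ has compact support and a density bounded below near the origin. Put*
$$N(t)=\frac{\log t}{\vartheta\log\log t}.$$
*For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $t$,*
$$\big\|e^{-tT}P_{(1-\varepsilon)N(t)}\big\|+\big\|(1-e^{-tT})(1-P_{(1+\varepsilon)N(t)})\big\|\le e^{-cN(t)}.$$

Thus degrees below $(1-\varepsilon)N(t)$ have been learned, and degrees above $(1+\varepsilon)N(t)$ are essentially untouched.

### 4.2 Three or more layers

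We allow two classes of first layers.

**(S)** $S$ and $\dot S$ are smooth on $U\times U$, $|Z|<1$ off the diagonal, and $G(x)=\nabla_x\nabla_{x'}^\top Z|_{x'=x}$ is positive definite. In this case set $\alpha=1$.

**(H)** The model is FF and $\rho$ is the $2\alpha$-stable law with $\hat\rho(z)=\exp(-\frac12(z^\top Gz)^\alpha)$, where $0<\alpha\le1$ and $G$ is a constant positive definite matrix.

Class (S) contains every FF model for which $\rho$ has a density and finite moments of all orders, with $G=4\pi^2\mathbb E[ww^\top]$. It also contains the ordinary ReLU network with a first-layer bias: take $g(y)=(y,1)$, $\mathbb E[ww^\top]=I$ and $\gamma=0$.

Put $s=d+\alpha$ and
$$\Lambda(x)=\ell\Big[\Big(1+\frac{\ell-1}2\sigma_a^2\Big)q(x)+\gamma|x|^2\dot S(x,x)\Big].$$
The **local learning rate** is $\kappa(x,\xi)=p(x)k(x,\xi)$, where
$$k(x,\xi)=\frac{\Gamma(s/2)}{\pi^{1+\alpha+d/2}\,|\Gamma(-\alpha/2)|}\;\frac{\Lambda(x)}{\sqrt{\det G(x)}}\;\big(\xi^\top G(x)^{-1}\xi\big)^{-s/2}.\tag{6}$$

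**Theorem 4.3** (proved in Appendix C). *Let $\ell\ge1$ and assume (S) or (H).*

*(i) For every $v\in L^2(\mu)$,*
$$\lim_{|\xi|\to\infty}\ \sup_{t\ge0}\ \big\|e^{-tT}(ve_\xi)-e^{-t\kappa(\cdot,\xi)}\,ve_\xi\big\|=0 .$$

*(ii) Suppose that $p$ is continuous in $\Omega$, and define $E_tv(x)=\int e^{2\pi ix\cdot\xi}e^{-t\kappa(x,\xi)}\hat v(\xi)\,d\xi$. Then, for every $\chi\in C_c(\Omega)$,*
$$\lim_{t\to\infty}\ \sup_{\|v\|\le1}\big\|(e^{-tT}-E_t)(\chi v)\big\|=0 .$$

Part (i) establishes on Euclidean domains the density law proposed in [14], in every dimension and with no regularity of $p$.

### 4.3 Qualitative analysis

For an FF model in class (S) with $\mathbb E[ww^\top]=\sigma_w^2I$, formula (6) gives
$$\kappa(x,\xi)=\frac{\Gamma(\frac{d+1}2)}{\pi^{(d+3)/2}}\;\ell\,\sigma_w\Big(1+\frac{\ell-1}2\sigma_a^2+4\pi^2\gamma|x|^2\Big)\frac{p(x)}{|\xi|^{d+1}}.\tag{7}$$

**The role of the distribution $\rho$.** For two layers and $\gamma=0$, the approximation in [1] gives the rate $\rho(\xi)$. That rate is intended for early training, and it does not describe large times. For a uniform law it vanishes outside a bounded band, yet $\|u(t)\|\to0$ for every target by Theorem 4.2. For deeper networks, Gaussian and uniform laws of equal covariance have the same rate (7). Within class (S), no choice of $\rho$ alters the exponent $d+1$. The heavy tails in (H) lower it to $d+\alpha$.

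**The role of depth and of $\sigma_a^2$.** The first ReLU layer changes the nature of the dynamics, while further layers change only the prefactor in (7). Training the frequencies contributes the term $4\pi^2\gamma|x|^2$, so its benefit at high frequencies grows with the distance from the origin.

## 5 Learning a discontinuous target

The experiments of [1] use a step function. We consider any real $\tilde f\in BV(\Omega)\cap L^\infty(\Omega)$ whose jump set $J$ satisfies $\mathcal H^{d-1}(J)>0$. Write $\nu$ for the unit normal to $J$ and $[\tilde f]$ for the jump.

**Theorem 5.1** (proved in Appendix D). *Let $\tilde f$ be as above and $f_0\in H^{1/2}(\Omega)$.*

*(i) Under the hypotheses of Theorem 4.2, $\ \|u(t)\|^2\asymp\log\log t/\log t$ as $t\to\infty$.*

*(ii) Under the hypotheses of Theorem 4.3(ii),*
$$\lim_{t\to\infty}t^{1/s}\|u(t)\|^2=\frac{\Gamma(1+1/s)}{2\pi^2}\int_J\frac{p\,[\tilde f]^2}{(2\kappa(x,\nu))^{1/s}}\,d\mathcal H^{d-1}.$$

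For piecewise smooth targets, (ii) agrees with the formula of [15]. With Gaussian or uniform frequencies, reaching squared error $\varepsilon$ takes time $\exp(\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$ with two layers, and time $\Theta(\varepsilon^{-d-1})$ with three.

At random initialization, $f_0$ is the centered Gaussian process with covariance $\sigma_a^2\sqrt{qq'}F_\ell(Z)$ [6]. Since $F_\ell(c)\ge c$, we have $\mathbb E|f_0(x)-f_0(x')|^2\le C|x-x'|^{2\alpha}$. Hence $f_0\in H^{1/2}(\Omega)$ almost surely when $\alpha>1/2$. Heavier tails make $f_0$ rough, and training must remove this roughness as well.

**Corollary 5.2** (proved in Appendix D). *Assume (H), $\ell\ge1$ and $p$ continuous. For $\tilde f$ as above and random initialization,*
$$\mathbb E\|u(t)\|^2\asymp t^{-\min(1,2\alpha)/(d+\alpha)} .$$
*The best exponent is $2/(2d+1)$, attained only at the Cauchy law $\alpha=1/2$.*

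## 6 Conclusions and future work

The damped heat equation of [1] holds at every depth once $\rho$ is replaced by mixtures of its convolution powers. For Gaussian or uniform frequencies, its solution operator behaves as a polynomial projection for two layers and as a local frequency filter for more.

Our results assume infinite width. Theorems 4.2 and 4.3 and Section 5 are asymptotic and concern a data density rather than a finite sample. It remains to quantify the widths, sample sizes and times at which these laws become visible, and to describe the boundary layer excluded by $\chi$ in Theorem 4.3(ii).

## A Derivation of the frequency bias equation

**Proof of Theorem 3.1.** We have $F(0)=1/\pi$ and $F'(c)=\frac12+\frac1\pi\arcsin c$. So $F$ has nonnegative Taylor coefficients, its even coefficients are positive, and $F(1)=F'(1)=1$. Sums, products and compositions preserve nonnegativity of coefficients. Hence $a_n,b_n\ge0$, $\sum a_n=F_\ell'(1)=1$ and $\sum b_n=B_\ell(1)=1+\ell\sigma_a^2$.

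For later use, note that $F_j\ge\frac12F_{j-1}$ coefficient by coefficient. In the same sense,
$$B_\ell\ \ge\ \sigma_a^2F_\ell\ \ge\ \sigma_a^22^{1-\ell}F\qquad(\ell\ge1).\tag{8}$$

Induction in (1) and the chain rule give
$$K=\sqrt{qq'}\,B_\ell(Z)+\gamma\,(x\cdot x')\,\dot S\,F_\ell'(Z).\tag{9}$$
Since $|Z|\le1$, we may expand with locally uniform absolute convergence:
$$K=\sum_{n\ge0}b_n(qq')^{\frac{1-n}2}S^n+\gamma\sum_{n\ge1}a_n(qq')^{\frac{1-n}2}(x\cdot x')\,\dot S\,S^{n-1}.\tag{10}$$
By independence, $S^n=\mathbb E\langle\bigotimes_jg(w_j\cdot x),\bigotimes_jg(w_j\cdot x')\rangle$. The same holds for $\dot SS^{n-1}$ with $g'$ in the first factor. In particular, every term of (10) is a positive semidefinite kernel.

Integrate (10) against $-\bar\varphi(x)u(x')\,dx\,d\mu(x')$. Fubini's theorem applies by Cauchy–Schwarz and the local bounds of Section 2.1. Then (3) and $\nabla\hat v=-2\pi i\,\widehat{xv}$ give (4). ∎

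**Proof of Corollary 4.1.** Here $q=1$, $S=Z=\hat\rho(x-x')$ and $\dot S=4\pi^2S$. Hence
$$K=\hat{\mathsf B}(x-x')+4\pi^2\gamma\,(x\cdot x')\,\hat{\mathsf A}(x-x').$$
With $v=u\mu$, equation (2) reads $\partial_tu=-\hat{\mathsf B}*v-4\pi^2\gamma\sum_jx_j\,(\hat{\mathsf A}*(x_jv))$. The measures $\mathsf A,\mathsf B$ are finite and even, and $\hat v$ has bounded derivatives. The Fourier transform turns $x_j$ into $\frac i{2\pi}\partial_j$, which gives (5). ∎

## B The two-layer Fourier Features model

**Proof of Theorem 4.2.** For $\ell=0$,
$$\langle Tv,v\rangle_\mu=\int\big(|\widehat{v\mu}|^2+\gamma|\nabla\widehat{v\mu}|^2\big)\,d\rho.\tag{11}$$
Write $N=N(t)$. Then $\vartheta N\log N\sim\log t$, and $C^N=t^{o(1)}$ for each fixed $C$.

*High degrees.* Let $n=\lfloor(1+\varepsilon)N\rfloor$, $P_nv=0$ and $\|v\|=1$. Subtracting from $e^{-2\pi ix\cdot\xi}$ its Taylor polynomial of degree $n-1$ gives
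$$|\widehat{v\mu}(\xi)|+|\nabla\widehat{v\mu}(\xi)|\le C^n|\xi|^n/n!\,.$$
The moment $\int|\xi|^{2n}d\rho$ is at most $C^nn^n$ in the Gaussian case and $C^n$ in the compact case. So $\langle Tv,v\rangle_\mu\le C^nn^{-\vartheta n}$. Since $(1-e^{-y})^2\le y$,
$$\|(1-e^{-tT})v\|^2\le t\,C^nn^{-\vartheta n}=t^{-\varepsilon+o(1)}.$$

*Low degrees.* Choose $\delta>0$ with $(1-\varepsilon)(1+\delta)^2<1$, and $r$ with $\Omega\subset\{|x|\le r\}$. There is an entire function $\psi$, Schwartz on $\mathbb R^d$ and without zeros in the complex ball $|z|\le2r$, such that
$$\int\frac{|\partial^{\mathbf i}\hat\psi|^2}{\rho}\,d\xi\le C^jj^{(1+\delta)\vartheta j}\qquad(|\mathbf i|\le j,\ j\ge1).\tag{12}$$
In the Gaussian case take $\hat\psi=\rho$. By Hermite orthogonality, the integral equals $\sigma_w^{-2|\mathbf i|}\,\mathbf i!$.

In the compact case take for $\hat\psi$ a nonnegative Gevrey bump of order $1+\delta$ and integral one, so that $|\partial^{\mathbf i}\hat\psi|\le C^jj^{(1+\delta)j}$. Choose its support so close to the origin that $\rho$ is bounded below on it and $|\psi-1|\le\frac12$ on the complex ball.

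Let $v$ be a polynomial of degree at most $n=\lfloor(1-\varepsilon)N\rfloor$ with $\|v\|=1$. Let $Y$ be the Taylor polynomial of $1/\psi$ of degree $\lceil\delta n\rceil$. Cauchy's estimates on complex lines give $|1-\psi Y|\le C2^{-\delta n}$ and $|Y|\le C$ on $\Omega$. Thus $v_*=\psi Yv$ satisfies $\|v-v_*\|\le C2^{-\delta n}$.

The polynomial $Yv$ has degree at most $j=n+\lceil\delta n\rceil$ and bounded $L^2$ norm on a fixed cube in $\Omega$. Expanding it in Legendre polynomials on that cube shows that the absolute values of its monomial coefficients sum to at most $C^j$. By (12),
$$A^2:=\int|\hat v_*|^2/\rho\ \le\ t^{(1-\varepsilon)(1+\delta)^2+o(1)} .$$
Parseval's formula and (11) give $|\langle v_*,\varphi\rangle_\mu|\le A\langle T\varphi,\varphi\rangle_\mu^{1/2}$ for all $\varphi\in L^2(\mu)$. Replace $\varphi$ by $e^{-tT}\varphi$ and use $ye^{-2ty}\le1/t$. This yields $\|e^{-tT}v_*\|\le At^{-1/2}$, so
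$$\|e^{-tT}v\|\le C2^{-\delta n}+t^{-c'}$$
for some $c'>0$. Since $N=o(\log t)$, the theorem follows. ∎

## C The deep model

Write $\mathcal Kv=\int K(\cdot,x')v(x')\,dx'$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathbb R^d)$. Fix $\zeta\in C_c^\infty(U)$ equal to $1$ near $\overline\Omega$. Fix a smooth radial cutoff $0\le\lambda\le1$, equal to $1$ on $|\eta|\le1$ and to $0$ on $|\eta|\ge2$, and put $\lambda_\delta=\lambda(\cdot/\delta)$.

We use the symbol classes $S^m=S^m_{1,0}$ and three standard facts [21]:

- Operators of order $m$ map $H^r$ to $H^{r-m}$.
- If $A$ is elliptic and $Av$ is smooth, then $v$ is smooth.
- If the real part of the symbol is at least $c|\xi|^m$ for large $\xi$ near a compact set, then Gårding's inequality $\operatorname{Re}\langle Av,v\rangle\ge c'\|v\|_{H^{m/2}}^2-C\|v\|^2_{H^{m/2-1}}$ holds for $v$ supported in that set.

### C.1 The symbol of the kernel

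**Lemma C.1.** *For $\zeta_1,\zeta_2\in C_c^\infty(U)$, the operator $\zeta_1\mathcal K\zeta_2$ has a symbol in $S^{-s}$. For $|\xi|\ge1$ this symbol equals $\zeta_1\zeta_2k$ plus an element of $S^{-s-\alpha}$.*

*Proof.* The function $F$ is analytic on $(-1,1)$ and maps this interval into itself. By (9), $K$ is smooth off the diagonal.

Near the diagonal we expand in the angle, as in [13, 15]. The function
$$1-F(\cos\theta)=1-\cos\theta-\tfrac1\pi(\sin\theta-\theta\cos\theta)=\tfrac12\theta^2(1+O(\theta))$$
extends analytically across $\theta=0$. Hence so does $\theta_1=\arccos F(\cos\theta)=2\arcsin\sqrt{(1-F(\cos\theta))/2}$, and $\theta_1=\theta+O(\theta^2)$. The same is true of its iterates $\theta_j$. Since $F_j(\cos\theta)=\cos\theta_j$ and $F'(\cos\theta_j)=1-\theta_j/\pi$, we obtain analytic expansions
$$F_\ell'(\cos\theta)=1-\frac{\ell\theta}\pi+O(\theta^2),\qquad B_\ell(\cos\theta)=B_\ell(1)-\frac\theta\pi\sum_{j=0}^{\ell-1}(1+j\sigma_a^2)+O(\theta^2).$$

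Put $z=x-x'$. In case (S) let $r=\sqrt{2-2Z}$, so that $r^2=z^\top G(x)z+O(|z|^3)$ is smooth. In case (H) let $r=(z^\top Gz)^{\alpha/2}$, so that $Z=e^{-r^2/2}$ and $\dot S=4\pi^2e^{-r^2/2}$. In both cases $\arccos Z=r+O(r^3)$ is analytic in $r$.

By (9), near the diagonal $K=H(x,x',r)$ with $H$ smooth and $\partial_rH(x,x,0)=-\Lambda(x)/\pi$. Taylor's formula and $2\alpha\le1+\alpha$ give
$$\zeta_1(x)K(x,x-z)\zeta_2(x-z)=H_0(x,z)-\frac{(\zeta_1\zeta_2\Lambda)(x)}\pi(z^\top G(x)z)^{\alpha/2}\lambda(z)+H_1(x,z).$$
All terms have compact support, $H_0$ is smooth, and $|\partial_x^{\mathbf i}\partial_z^{\mathbf j}H_1|\le C_{\mathbf i\mathbf j}|z|^{2\alpha-|\mathbf j|}$.

The symbol is the Fourier transform of this expression in $z$. The term $H_0$ contributes a rapidly decreasing symbol. Away from the origin, the Fourier transform of $|z|^\alpha$ is
$$\pi^{-\alpha-d/2}\,\frac{\Gamma(s/2)}{\Gamma(-\alpha/2)}\,|\xi|^{-s},$$
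and $\Gamma(-\alpha/2)<0$. After a linear change of variables, the middle term therefore contributes $\zeta_1\zeta_2k$ for $|\xi|\ge1$, up to a rapidly decreasing error due to $\lambda$.

Finally, split $H_1$ into dyadic pieces $|z|\asymp2^{-n}$ and integrate by parts. For large $L$,
$$|\partial_x^{\mathbf i}\partial_\xi^{\mathbf j}\hat H_1|\le C\sum_{n\ge0}2^{-n(d+2\alpha+|\mathbf j|)}(1+2^{-n}|\xi|)^{-L}\le C(1+|\xi|)^{-s-\alpha-|\mathbf j|}.\qquad∎$$

**Proof of Theorem 4.3(i).** It suffices to treat sequences with $|\xi_n|\to\infty$ and $\omega_n=\xi_n/|\xi_n|\to\omega$. The operators $T_n=|\xi_n|^se_{-\xi_n}Te_{\xi_n}$ are self-adjoint and nonnegative on $L^2(\mu)$.

Let $v=\chi/p$ with $\chi\in C_c^\infty(\Omega)$. On $\Omega$, the function $T_nv$ is $|\xi_n|^s$ times the symbol of $\zeta\mathcal K\chi$ at $\xi_n$. By Lemma C.1, $T_nv\to k(\cdot,\omega)\chi=\kappa(\cdot,\omega)v$ uniformly.

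These $v$ are dense, so they form a core for the bounded multiplication operator $\kappa(\cdot,\omega)$. By the Trotter–Kato theorem [22, §III.4], convergence of generators on a core implies strong convergence of contraction semigroups, uniformly on bounded time intervals. Thus $e^{-\tau T_n}v\to e^{-\tau\kappa(\cdot,\omega)}v$ for every $v\in L^2(\mu)$, locally uniformly in $\tau\ge0$.

The convergence is uniform on $[0,\infty)$, because $\inf\kappa(\cdot,\omega)>0$ and $\|e^{-\tau T_n}v\|$ is nonincreasing in $\tau$. Also $e^{-\tau\kappa(x,\omega_n)}\to e^{-\tau\kappa(x,\omega)}$ uniformly in $(x,\tau)$. Now take $\tau=t|\xi_n|^{-s}$. ∎

### C.2 Low frequencies

Extend $p$ by zero and let $M=\sqrt p\,\mathcal K\sqrt p\ge0$ on $L^2(\mathbb R^d)$. Then $\sqrt p\,e^{-tT}=e^{-tM}\sqrt p$. Put $h=t^{-1/s}$ and $R_h=(1+h^{-s}M)^{-1}$.

**Lemma C.2.** *For $\varphi\in H^{s/2}(\mathbb R^d)$,*
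$$\|e^{-tT}\varphi\|\le\|R_h^{1/2}\sqrt p\,\varphi\|_2\le Ch^{s/2}\|\varphi\|_{H^{s/2}} .$$

*Proof.* We first show that
$$\|v\|_{H^{-s/2}}^2\le C\langle\mathcal Kv,v\rangle\quad\text{for all }v\in L^2\text{ supported in }\overline\Omega.\tag{13}$$
Otherwise there are such $v_n$ with $\|v_n\|_{H^{-s/2}}=1$ and $\langle\mathcal Kv_n,v_n\rangle\to0$. A subsequence converges to some $v$ weakly in $H^{-s/2}$ and strongly in $H^{-s/2-1}$. By Lemma C.1 and Gårding's inequality, $v\ne0$.

Cauchy–Schwarz for the form of $\mathcal K$ gives $\langle\mathcal Kv_n,\chi\rangle\to0$ for every $\chi\in C_c^\infty(U)$. So $\mathcal Kv=0$ in $U$. By ellipticity $v$ is smooth, and it is supported in $\overline\Omega$.

Let $\Psi(x)$ be the unit vector $w\mapsto g(w\cdot x)/\sqrt{q(x)}$ in $L^2(\rho;\mathbb R^k)$, so that $Z=\langle\Psi(x),\Psi(x')\rangle$. All terms of (10) are positive semidefinite, and $b_n>0$ for even $n$ by (8). Hence $\int\Psi^{\otimes n}\sqrt q\,v\,dx=0$ for all even $n\ge0$.

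It follows that $\sqrt q\,v$ annihilates every product of an even number of functions $Z(\cdot,y)$. These products span an algebra containing the constants. It separates points, since $Z(x,y)^2<Z(y,y)^2$ for $x\ne y$. By Stone–Weierstrass $v=0$, a contradiction. This proves (13).

For $\psi\in L^2$, (13) and $MR_h\le h^s$ give
$$\|\sqrt p\,R_h^{1/2}\psi\|^2_{H^{-s/2}}\le C\langle MR_h\psi,\psi\rangle\le Ch^s\|\psi\|_2^2.$$
The second inequality of the lemma follows by duality. The first follows from $e^{-2y}\le(1+y)^{-1}$. ∎

### C.3 Approximation in operator norm

Assume now that $p$ is continuous in $\Omega$. We use a standard asymptotic-morphism construction (cf. [23]). Let $\mathfrak A$ be the $C^*$-algebra of bounded families $(A_h)_{0<h\le1}$ of operators on $L^2(\mathbb R^d)$, modulo those whose norm tends to zero as $h\to0$. The class $[A_h]$ has norm $\limsup_{h\to0}\|A_h\|$.

Let $X=\mathbb R^d\cup\{\infty\}$, and let $\beta(hD)$ denote the Fourier multiplier $\beta(h\xi)$. For $\chi,\beta\in C(X)$, the classes $[\chi]$ and $[\beta(hD)]$ commute. Indeed, for $\chi,\beta\in C_c^\infty$, Schur's test bounds the commutator by $h\operatorname{Lip}(\chi)\int|z||\hat\beta(z)|\,dz$. The general case follows by adding constants and by density. Hence there is a contractive $*$-homomorphism
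$$\Pi:C(X\times X)\to\mathfrak A,\qquad\Pi(\chi\otimes\beta)=[\chi\,\beta(hD)].$$

Let $\mathcal J$ be the ideal $C_0(\Omega\times X)$. We need two rules.

**(a)** If $m\in C_b(\Omega)$ is extended by zero and $a\in\mathcal J$, then $[m]\Pi(a)=\Pi(ma)$. This is clear for tensor products, and follows in general by density.

**(b)** Let $a(x,\eta)=A(Y(x),\eta)$, where $Y$ maps $\Omega$ continuously into a compact subset of an open set $V\subset\mathbb R^n$. Suppose that $A(y,\eta)$ and all its $y$-derivatives are continuous on $V\times X$. Cutting off in $y$ and expanding in a Fourier series gives $a=\sum_jm_j\otimes\beta_j$, with $m_j\in C_b(\Omega)$, $\beta_j\in C(X)$ and $\sum\|m_j\|_\infty\|\beta_j\|_\infty<\infty$. So the operator $\mathrm{Op}_h(a)$ with symbol $a(x,h\xi)$ equals $\sum m_j\beta_j(hD)$ and is uniformly bounded. By (a), for $\chi\in C_c(\Omega)$,
$$[\chi\,\mathrm{Op}_h(a)]=[\mathrm{Op}_h(a)\,\chi]=\Pi(\chi a).$$

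We regard $\kappa$ as a continuous map $\Omega\times X\to[0,\infty]$, with $\kappa(x,0)=\infty$ and $\kappa(x,\infty)=0$.

**Lemma C.3.** *For every $a\in\mathcal J$, $\ [e^{-h^{-s}M}]\,\Pi(a)=\Pi(e^{-\kappa}a)$.*

*Proof.* Put $R=[R_h]$. We claim that
$$R\,\Pi(a)=\Pi\big(a/(1+\kappa)\big)\qquad(a\in\mathcal J).\tag{14}$$

Let $\chi\in C_c^\infty(\Omega)$, and let $\beta$ be smooth, zero near $0$ and constant near $\infty$. By Lemma C.1 and the homogeneity of $k$,
$$h^{-s}\zeta\mathcal K\chi\,\beta(hD)=\chi\,\mathrm{Op}_h(k\beta)+O(h^\alpha)$$
in operator norm. Here we used that the remainder maps $H^{-s-\alpha}$ to $L^2$, while $\beta(hD):L^2\to H^{-s-\alpha}$ has norm $O(h^{s+\alpha})$.

Put $b=p^{-1/2}\chi\otimes\beta$ and $V_h=p^{-1/2}\chi\,\beta(hD)$. By (a) and (b), the family $(1+h^{-s}M)V_h$ is bounded and has class $\Pi((1+\kappa)b)$. Multiplying by $R$ gives (14) for $a=(1+\kappa)b$.

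Every $a\in C_c(\Omega\times(X\setminus\{0\}))$ is a uniform limit of sums of such functions. To see this, approximate $\sqrt p\,a/(1+\kappa)$ by sums of tensors supported in a fixed compact set, on which $\kappa$ is bounded. Hence (14) holds for $(1-\lambda_\delta(\eta))a$, for all $a\in\mathcal J$ and $\delta>0$.

For the remaining part, write $\Pi(\lambda_\delta a)=[\sqrt p\,\lambda_\delta(hD)]\,\Pi(p^{-1/2}a)$. Lemma C.2 gives
$$\|R_h\sqrt p\,\lambda_\delta(hD)\|_{L^2\to L^2}\le C(h+\delta)^{s/2},$$
so $\|R\,\Pi(\lambda_\delta a)\|\le C\delta^{s/2}$. Also $\|\lambda_\delta a/(1+\kappa)\|_\infty\le C\delta^s$. Letting $\delta\to0$ proves (14).

Iterating (14) gives $\Phi(R)\Pi(a)=\Pi\big(\Phi(\frac1{1+\kappa})a\big)$ for polynomials $\Phi$, and then for all $\Phi\in C[0,1]$. Take $\Phi(y)=e^{1-1/y}$, with $\Phi(0)=0$. ∎

**Proof of Theorem 4.3(ii).** By homogeneity, $E_t=\mathrm{Op}_h(e^{-\kappa})$. Rule (b) applies with $Y(x)=(x,p(x))$, $V=U\times(0,\infty)$ and $A(x,y,\eta)=e^{-yk(x,\eta)}$. The derivatives of $A$ are continuous at $\eta=0$ and $\eta=\infty$, because $|\partial_x^{\mathbf i}k|\le C_{\mathbf i}k$ locally in $x$.

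Therefore $[\sqrt p\,E_t\chi]=\Pi(\sqrt p\,\chi e^{-\kappa})$. By Lemma C.3 this equals $[e^{-tM}\sqrt p\,\chi]=[\sqrt p\,e^{-tT}\chi]$, which is the assertion. ∎

## D Discontinuous targets

Extend $f_0$ to a compactly supported function in $H^{1/2}(\mathbb R^d)$. Extend $\tilde f$ to a bounded, compactly supported BV function with $|\nabla\tilde f|(\partial\Omega)=0$, by [24, Prop. 3.21] and truncation. Let $J'$ be the jump set of the extension, and put $\Delta_zv=v-v(\cdot-z)$. Then
$$\|\Delta_z\tilde f\|_2^2\le C|z|,\qquad\|\Delta_zf_0\|_2^2=o(|z|).\tag{15}$$
Averaging over $|z|\le1/L$ shows that the Fourier energy in $|\xi|>L$ is $O(1/L)$ for $\tilde f$ and $o(1/L)$ for $f_0$.

The next lemma is a weighted form of a formula of Poliakovsky [25].

**Lemma D.1.** *For $\chi\in C(X)$ and $z\in\mathbb R^d$,*
$$\lim_{h\to0}\frac1h\int\chi\,|\Delta_{hz}\tilde f|^2dx=\int_{J'}\chi\,[\tilde f]^2\,|z\cdot\nu|\,d\mathcal H^{d-1}.$$

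*Proof.* By scaling we may take $|z|=1$. For a BV function $v$ on the line, the expression on the left is
$$\iint\Big(\frac1h\int\chi(x)\,\mathbf 1_{\{y,y'\in(x-h,x]\}}\,dx\Big)\,dv(y)\,dv(y').$$
The bracket is bounded by $\|\chi\|_\infty$ and tends to $\chi(y)\mathbf 1_{\{y=y'\}}$. So the limit is $\sum\chi\,[v]^2$. The whole expression is also bounded by $2\|\chi\|_\infty\|v\|_\infty|v'|(\mathbb R)$.

Apply this on the lines parallel to $z$. The variations of the restrictions of $\tilde f$ are integrable over $z^\perp$, and on almost every line their jumps are exactly those of $\tilde f$ [24, Thms. 3.103 and 3.108]. Dominated convergence and the area formula for the projection $J'\to z^\perp$ finish the proof. ∎

**Proof of Theorem 5.1(i).** Let $\mathcal E_n=\|(1-P_n)u_0\|$. Theorem 4.2, with the adjoint of its second estimate, gives
$$\mathcal E_{(1+\varepsilon)N}-e^{-cN}\|u_0\|\le\|u(t)\|\le\mathcal E_{(1-\varepsilon)N}+e^{-cN}\|u_0\|.$$
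So it suffices to prove $\mathcal E_n\asymp n^{-1/2}$. Jackson's inequality on a cube containing $\Omega$, together with (15), gives
$$\mathcal E_n\le C\sup_{|z|\le1/n}\|\Delta_zu_0\|_2\le Cn^{-1/2}.$$

For the lower bound, choose an open cube $Q\subset\Omega$, a function $0\le\chi\in C_c(Q)$ and a coordinate vector $e$ for which the limit in Lemma D.1 is positive. By Legendre's equation, polynomials of degree at most $n$ satisfy
$$\int_{-1}^1(1-y^2)|v'|^2\le n(n+1)\int_{-1}^1|v|^2.$$
Hence $\|\partial_ev\|_{L^2(Q')}\le Cn\|v\|$ on a cube $Q'\Subset Q$ containing a neighborhood of $\operatorname{supp}\chi$. Telescoping $P_nu_0$ over dyadic degrees and using the upper bound gives $\|\partial_eP_nu_0\|_{L^2(Q')}\le C\sqrt n$. For small $h$, Lemma D.1 and (15) then yield
$$c\sqrt h\le\Big(\int\chi|\Delta_{he}u_0|^2\Big)^{1/2}\le C\mathcal E_n+Ch\sqrt n .$$
Taking $h=\delta/n$ with a small fixed $\delta$ gives $\mathcal E_n\ge c'n^{-1/2}$. ∎

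For part (ii), fix $\delta>0$ and put $\beta=1-\lambda_\delta$ and $v_h=h^{-1/2}\beta(hD)\tilde f$. This family is bounded in $L^2$. We compute its semiclassical measure in the sense of [26].

**Lemma D.2.** *If $a\in C(X\times X)$ and $[A_h]=\Pi(a)$, then*
$$\lim_{h\to0}\langle A_hv_h,v_h\rangle=\int_{J'}[\tilde f]^2\int_{\mathbb R}a(x,\tau\nu)\,\beta(\tau\nu)^2\,\frac{d\tau}{4\pi^2\tau^2}\,d\mathcal H^{d-1}.$$

*Proof.* The measure on the right is finite. By linearity and density, we may take $A_h=\chi\,\beta_0(hD)$ with $\beta_0$ smooth and equal to $1$ near $\infty$. Write $\beta_0\beta=1-\hat\omega_1$ and $\beta=1-\hat\omega_2$. The $\omega_i$ are Schwartz functions of integral one, and
$$\langle A_hv_h,v_h\rangle=\iint\omega_1(z)\overline{\omega_2(z')}\Big(\frac1h\int\chi\,\Delta_{hz}\tilde f\,\Delta_{hz'}\tilde f\,dx\Big)dz\,dz'.$$
By (15), the bracket is at most $C(|z|+|z'|)$ in modulus. By polarization, Lemma D.1 and the uniform continuity of $\chi$, it tends to
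$$\int_{J'}\chi[\tilde f]^2\,\tfrac12\big(|z\cdot\nu|+|z'\cdot\nu|-|(z-z')\cdot\nu|\big)\,d\mathcal H^{d-1}.$$
Plancherel's theorem for indicators of intervals gives
$$\tfrac12(|y|+|y'|-|y-y'|)=\int_{\mathbb R}(1-e^{-2\pi i\tau y})(1-e^{2\pi i\tau y'})\frac{d\tau}{4\pi^2\tau^2}.$$
Insert this with $y=z\cdot\nu$ and $y'=z'\cdot\nu$, and integrate in $z,z'$. ∎

**Proof of Theorem 5.1(ii).** Decompose
$$u_0=\lambda_\delta(hD)u_0+\beta(hD)f_0-h^{1/2}v_h.$$
The middle term has squared norm $o(h)$. For the first term, Lemma C.2, the Fourier tail bound and $s>1$ give
$$\|e^{-tT}\lambda_\delta(hD)u_0\|^2\le Ch^s\big(1+(\delta/h)^{s-1}\big)=o(h)+C\delta^{s-1}h.\tag{16}$$

Let $\chi\in C_c(\Omega)$ with $0\le\chi\le1$. By Lemmas C.3 and D.2,
$$\|e^{-tT}\chi v_h\|^2\longrightarrow\int_Jp\chi^2[\tilde f]^2\int_{\mathbb R}e^{-2\kappa(x,\tau\nu)}\beta(\tau\nu)^2\frac{d\tau}{4\pi^2\tau^2}\,d\mathcal H^{d-1}.\tag{17}$$

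To remove $\chi$, take $\chi_1\in C_c(\mathbb R^d)$ with $\chi_1\ge\mathbf 1_{\overline\Omega}$. Lemma D.2 gives
$$\limsup_{h\to0}\|(1-\chi)v_h\|^2\le C_\delta\int_{J'}(\chi_1-\chi)[\tilde f]^2\,d\mathcal H^{d-1}.$$
This tends to zero as $\chi\uparrow\mathbf 1_\Omega$ and $\chi_1\downarrow\mathbf 1_{\overline\Omega}$, because $|\nabla\tilde f|(\partial\Omega)=0$. Since $e^{-tT}$ is a contraction, (17) also holds with $\chi=1$.

Now let $\delta\to0$ and use (16). We obtain
$$\lim_{t\to\infty}h^{-1}\|u(t)\|^2=\int_Jp\,[\tilde f]^2\int_{\mathbb R}e^{-2\kappa(x,\nu)|\tau|^{-s}}\frac{d\tau}{4\pi^2\tau^2}\,d\mathcal H^{d-1}.$$
The substitution $y=1/|\tau|$ shows that the inner integral equals $\Gamma(1+1/s)(2\kappa(x,\nu))^{-1/s}/(2\pi^2)$. ∎

**Proof of Corollary 5.2.** The process $f_0$ is centered and stationary. Its spectral measure $\mathsf S$ has Fourier transform $\sigma_a^2F_\ell(\hat\rho)$. Thus
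$$\mathbb E\|u(t)\|^2=\|e^{-tT}\tilde f\|^2+\int\|e^{-tT}e_\xi\|^2\,d\mathsf S(\xi).$$
The first term is of order $t^{-1/s}$ by Theorem 5.1(ii).

We have $1-F_\ell(\hat\rho(z))\le1-\hat\rho(z)\le C|z|^{2\alpha}$. Averaging over $|z|\le1/L$ gives $\mathsf S(|\xi|>L)\le CL^{-2\alpha}$. Lemma C.2, applied to $\zeta e_\xi$, gives
$$\|e^{-tT}e_\xi\|^2\le C\min\{1,(1+|\xi|)^s/t\}.$$
If $\alpha<1$, then $2\alpha<s$ and the integral is $O(t^{-2\alpha/s})$. If $\alpha=1$, it is $O(t^{-2/s}\log t)$, which is negligible.

It remains to bound the integral from below for $\alpha<1$. By (8), $\mathsf S\ge\sigma_a^22^{-\ell}\rho$, and the stable law satisfies $\rho(|\xi|>L)\ge cL^{-2\alpha}$ for $L\ge1$. When $|\xi|\ge t^{1/s}$ we have $t\kappa(\cdot,\xi)\le C$. By Theorem 4.3(i), $\|e^{-tT}e_\xi\|\ge c$ for all such $\xi$ once $t$ is large. So the integral is at least $ct^{-2\alpha/s}$.

Finally, $\min(1,2\alpha)/(d+\alpha)$ is strictly increasing on $(0,\frac12]$ and strictly decreasing on $[\frac12,1]$. ∎
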